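# Testing for causal effect through Bayesian Network propensity scores when the covariates are as many as the subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vicard et al. proved that the Horvitz–Thompson and Hájek estimators are asymptotically Normal when the propensity score is estimated by a Bayesian Network of fixed size. This paper shows that the same estimators, with no bias correction, remain √n-consistent and asymptotically Normal when the number L of covariates is any constant multiple of the sample size n. No outcome model is assumed, and the fitted propensity score need not be consistent. The asymptotic variance is derived and consistently estimated, which yields a test for the absence of treatment effect. If L/n → ∞, no estimator is uniformly √n-consistent. If L/n has a finite positive limit, the Hájek estimator attains the exact local minimax constant of a naive Bayes model, and this constant exceeds the classical efficiency bound.

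## 1 Introduction

Clinical registries describe each patient through a long list of categorical variables. Adjusting for many of them makes unconfoundedness more credible, but it also makes the propensity score (PS) harder to estimate. Vicard et al. [1] proposed fitting a Bayesian Network (BN) to treatment and covariates, and weighting by the resulting PS to estimate the Average Treatment Effect (ATE). Their main result (Proposition 3 in the arXiv version, to which we refer throughout) gives asymptotic normality for a fixed network.

Later work on growing dimension has taken three directions.

(i) For unstructured discrete covariates with $d$ patterns, the rate $n^{-1/2}$ is attainable exactly when $d=O(\sqrt n\log n)$; cfr. [2], [3]. This allows about $\frac12\log_2n$ binary covariates.

(ii) For a $d$-dimensional logistic PS and an arbitrary outcome, weighting is valid in general only up to $d\approx n^{1/2}$, and an explicit correction reaches $d\approx n^{2/3}$ [4]. Other corrections rely on sparsity [5] or on higher-order influence functions with $o(n)$ basis functions [6].

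(iii) For $d$ proportional to $n$, central limit theorems are proved in [7], [8], and [7] quantifies an inflation of the variance. These theorems use Gaussian covariates and a linear or generalized linear outcome model.

A BN restricts the law of the covariates, so these models are not nested with the present one. To our knowledge, no earlier result gives ATE inference with an unknown, non-sparse PS of dimension proportional to $n$ and an unrestricted outcome regression. The paper has three objectives:

1. to obtain the limiting distribution of the estimators of [1] for networks of any shape with up to $O(n)$ relevant parameters;
2. to construct a test that is valid over this whole range;
3. to show that neither the range nor the resulting variance inflation can be improved in general.

Section 2 contains the assumptions, Section 3 the limit theorem and the test, and Section 4 the lower bounds. Proofs are in the Appendix.

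## 2 Basic theory

### 2.1 Notation and basic concepts

The data are $n$ i.i.d. copies $O_i$ of $O=(T,\mathbf X,Y)$, with $T\in\{0,1\}$, $\mathbf X=(X_1,\dots,X_L)$ and $Y=Y_{(T)}$. Both $L$ and the law of $O$ may depend on $n$. Write $p_k(\mathbf x)=P(T=k\mid\mathbf X=\mathbf x)$, $\theta_k=P(Y_{(k)}=1)$ and $\Delta=\theta_1-\theta_0$. The assumptions of [1] are as follows.

- **A1.** *Discreteness.* Each covariate takes finitely many values, and the potential outcomes are binary.
- **A2.** *Unconfoundedness.* Given $\mathbf X$, $T$ is independent of $(Y_{(0)},Y_{(1)})$.
- **A3.** *Common support.* $\delta\le p_1(\mathbf X)\le1-\delta$ for a constant $\delta>0$.

Assumption A3 is restrictive when $L$ is large [9], and it will be weakened.

### 2.2 Bayesian Networks of growing size

The law of $(T,\mathbf X)$ is assumed to factorize according to a given directed acyclic graph, which may contain superfluous arcs. List its nodes as $V_1,\dots,V_{L+1}$, parents before children. Put $V_{L+2}=Y$ and $H_l=(V_1,\dots,V_l)$.

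Only the conditional probability tables of $T$ and of its children enter the PS. Call them *active*, and let $\mathcal A$ be their index set. In an active table $l$:

- a *row* $s$ is a configuration of the parents with probability $\pi_s>0$;
- a *cell* is a pair $c=(s,v)$ with $\lambda_c=P(V_l=v\mid s)>0$, and $\pi_c=\pi_s\lambda_c$;
- $s_l,c_l$ are the row and cell occupied by $O$, and $I_s,I_c$ are the corresponding indicators.

A bar denotes switching the value of $T$ wherever it appears. Thus $\bar s=s$ in the table of $T$ itself. If $0<p_1(\mathbf X)<1$, the bar maps the cells of $s$ bijectively onto those of $\bar s$, and
$$\frac1{p_T(\mathbf X)}=1+W,\qquad W=\prod_{l\in\mathcal A}\rho_l,\qquad \rho_l=\frac{\lambda_{\bar c_l}}{\lambda_{c_l}}.$$
The partial products $W_l=\prod_{j\in\mathcal A,\,j\le l}\rho_j$ equal $E[W\mid H_l]$. For every function $g$,
$$E[Wg(T,\mathbf X)]=E[g(1-T,\mathbf X)].\tag{1}$$

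Let $m_l$ be the smallest expected row count $n\pi_s$ in table $l$, and let $m=\min_{l\in\mathcal A}m_l$. We assume the following, for constants $\varepsilon>0$ and $K<\infty$.

- **B1.** *Network.* The factorization holds, $0<p_1(\mathbf X)<1$, and $\lambda_c\ge\varepsilon$ for all active cells.
- **B2.** *Size.* $m/\log n\to\infty$ and $\sum_{l\in\mathcal A}1/m_l\le K$.
- **B3.** *Overlap in mean.* $\pi_{\bar s}\le K\pi_s$ for all active rows, and $E[(W/W_l)^4\mid H_l]\le K$ for all $l\ge0$.

A3 implies B3, since it confines $W$ and $W_l$ to $[\delta,1/\delta]$. Hence every fixed network satisfying A1–A3 is covered.

If all table entries are at least $\varepsilon$ and active nodes have at most $q$ parents, then $m_l\ge n\varepsilon^q$. So B2 holds for bounded $q$ whenever $L=O(n)$, even if the PS depends on every covariate. B2 also allows one saturated table with $o(n/\log n)$ comparably likely rows.

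## 3 Theoretical results

### 3.1 Estimation of propensity scores

Let $N_s,N_c$ be the sample counts and $\hat\lambda_c=N_c/N_s$, with $0/0=0$. Substituting $\hat\lambda$ for $\lambda$ gives $\hat W_i$. The maximum likelihood PS of [1] satisfies $1/\hat p_{T_i}(\mathbf X_i)=1+\hat W_i$.

It matters that each subject is counted in the tables used to weight it. Given the row counts and that subject $i$ lies in $c$, the count $N_c-1$ is Binomial$(N_s-1,\lambda_c)$. A classical identity [10] then shows that $1/\hat\lambda_c$ has mean $\{1-(1-\lambda_c)^{N_s}\}/\lambda_c$. The bias is exponentially small and does not build up across tables.

The variance does build up. For cells $c=(s,v)$ and $c'=(s',v')$ of the same table, put
$$\Omega(c,c')=\frac{I_{(c=c')}}{\pi_c}-\frac{I_{(s=s')}}{\pi_s},\qquad \gamma_c=\frac{\Omega(c,c)+\Omega(\bar c,\bar c)-2\Omega(c,\bar c)}n .$$
Write $\gamma_l=\gamma_{c_l}$ and $\Gamma=\sum_{l\in\mathcal A}\gamma_l$. We have $0\le\gamma_l\le C/m_l$, so $\Gamma$ is bounded. Lemma 1 shows that $\hat W_i/W_i$ has asymptotic conditional variance $e^{\Gamma(O_i)}-1$. The fitted PS is therefore inconsistent unless $\Gamma$ vanishes asymptotically.

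### 3.2 Estimation of potential outcomes probabilities

For a function $f$ of $O$, define
$$S_n(f)=\frac1n\sum_{i=1}^n\frac{f(O_i)}{\hat p_{T_i}(\mathbf X_i)},\qquad F=fW,\qquad h=f+F=\frac f{p_T(\mathbf X)}.$$
The estimators of [1] are $\hat\theta_k^{HT}=S_n(I_{(T=k)}Y)$ and $\hat\theta_k^H=\hat\theta_k^{HT}/S_n(I_{(T=k)})$.

Let $\Pi_lg=E[g\mid c_l]-E[g\mid s_l]$ and $\Pi=\sum_{l\in\mathcal A}\Pi_l$. By the factorization, $E[\Pi_lg\mid H_{l-1}]=0$, so $\Pi$ is an orthogonal projection. Define
$$\sigma_n^2(f)=\operatorname{Var}\{h-\Pi(h-E[h\mid\mathbf X])\}+J_n(f),\tag{2}$$
$$J_n(f)=E[F^2(e^\Gamma-1)]-\sum_{l\in\mathcal A}E\big[\gamma_l\,E(F\mid c_l)^2\big].$$
Jensen's inequality gives $E[F^2(e^\Gamma-1-\Gamma)]\le J_n(f)\le C\,E[F^2]\sum_l1/m_l$.

We call $Z_n$ *asymptotically $N(0,\sigma_n^2)$* if $\sigma_n$ is bounded and $Ee^{\mathrm itZ_n}-e^{-t^2\sigma_n^2/2}\to0$ for every $t$.

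**Proposition 1.** *Suppose A1, A2 and B1–B3 hold. Let $f=f_n$ be bounded uniformly in $n$, and let $a_0,a_1$ be real numbers.*

1. *$\sqrt n\{S_n(f)-Eh\}$ is asymptotically $N(0,\sigma_n^2(f))$.*
2. *$\sqrt n\sum_ka_k(\hat\theta_k^{HT}-\theta_k)$ is asymptotically $N(0,\sigma_n^2(a_TY))$.*
3. *$\sqrt n\sum_ka_k(\hat\theta_k^{H}-\theta_k)$ is asymptotically $N(0,\sigma_n^2(a_T(Y-\theta_T)))$.*

If $\sum_l1/m_l\to0$, as in the example of Section 2.2 with $L=o(n)$, then $J_n\to0$ and the fixed-dimensional variance formula remains valid. In the proportional regime the additional term is exponential in $\Gamma$.

Formula (2) also shows that two assertions in [1] require qualification, even for fixed networks.

- *The two estimators need not have the same limit.* Take the graph $X_1\leftarrow T\to X_2$ with both dependencies present, and let $Y$ be independent of $(T,\mathbf X)$ with $\theta_1>0$. The asymptotic variance of $\hat\theta_1^{HT}$ exceeds that of $\hat\theta_1^H$ by $\theta_1^2\operatorname{Var}\{T/p_1-\Pi(T/p_1)\}$. This is positive, because $1/p_1$ has an interaction in $(X_1,X_2)$, whereas functions in the range of $\Pi$ are additive given $T$.
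- *Hahn's bound [11] need not be attained.* If $T$ is an isolated node, both estimators reduce to group means. Their difference is inefficient when $Y_{(0)}=Y_{(1)}$ depends on $\mathbf X$.

Both assertions are correct when every covariate is a parent of $T$.

### 3.3 Testing for treatment effect

Put $u_c=E[fI_c]$ and $w_c=E[FI_c]$. For a vector $t$ indexed by all active cells, let
$$t_s=\sum_{c\in s}t_c,\qquad x(t)_c=(t_c-\lambda_ct_s)/\sqrt{\pi_c}.$$
If $t_c=E[gI_c]$, then $|x(t)|^2=E(\Pi g)^2$. By (1), the choices $g=h$ and $g=E[h\mid\mathbf X]$ give $t_c=u_c+w_c$ and $t_c=u_c+w_{\bar c}$ respectively. Denote the two resulting vectors $x(t)$ by $x$ and $y$. Then
$$\sigma_n^2(f)=\operatorname{Var}h+E[F^2(e^\Gamma-1)]+|y|^2-|x|^2-\sum_c\gamma_cw_c^2/\pi_c.\tag{3}$$

Let $\hat\gamma_c,\hat x,\hat y$ be obtained by substituting the sample frequencies $\hat\pi,\hat\lambda$ and
$$\hat u_c=\frac1n\sum_{i\in c}f(O_i),\qquad \hat w_c=\frac1n\sum_{i\in c}f(O_i)\hat W_i .$$
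Terms with a zero denominator are set to zero.

The squared norms of $\hat x$ and $\hat y$ are biased in high dimension. We therefore compute these vectors separately on two halves of the sample, refitting the tables in each half, and set
$$\hat\sigma_n^2(f)=\frac1n\sum_i\{f(O_i)(1+\hat W_i)-S_n(f)\}^2+\langle\hat y^{(1)},\hat y^{(2)}\rangle-\langle\hat x^{(1)},\hat x^{(2)}\rangle-\sum_c\frac{\hat\gamma_c\hat w_c^2}{\hat\pi_c}.\tag{4}$$
The first and last terms use the whole sample.

**Proposition 2.** *Under the assumptions of Proposition 1, $\hat\sigma_n^2(f)-\sigma_n^2(f)\stackrel p\to0$. Let $\hat\Delta=\hat\theta_1^H-\hat\theta_0^H$, and let $\hat\sigma_n^2$ be the absolute value of (4) at $f=(2T-1)(Y-\hat\theta^H_T)$. If $E\operatorname{Var}(Y\mid T,\mathbf X)$ is bounded away from zero, then*
$$\sqrt n(\hat\Delta-\Delta)/\hat\sigma_n\stackrel d\to N(0,1).$$

Thus $\hat\Delta\pm z_{\alpha/2}\hat\sigma_n/\sqrt n$ has asymptotic coverage $1-\alpha$. Rejecting $H_0:\Delta=0$ when this interval excludes zero gives a test of asymptotic level $\alpha$, whose power tends to one if $\sqrt n|\Delta|\to\infty$. The propositions hold along arbitrary sequences of laws, so these conclusions are uniform over any class on which the assumptions hold uniformly.

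## 4 Limits on the estimation of treatment effects with many covariates

Both results of this section concern the naive Bayes graph, whose only arcs are $T\to X_l$, with covariates in $\{-1,1\}$. The first shows that the range $L=O(n)$ cannot be enlarged, even under A3.

**Proposition 3.** *Let $L/n\to\infty$ and $M>0$. Let $P_0$ be the law under which all variables are independent and uniform, so that $\Delta=0$. For large $n$ there is a prior on naive Bayes laws satisfying A1–A3 (with $\delta=1/3$), B1 (with $\varepsilon=1/4$) and $\Delta\ge M/\sqrt n$, such that the marginal law of the sample is at total variation distance $o(1)$ from $P_0^n$.*

Since $M$ is arbitrary, no estimator is uniformly √n-consistent on this class. Moreover, the worst-case power of any test against $\Delta\ge M/\sqrt n$ is asymptotically at most its level.

The second result shows that the factor $e^\Gamma$ is intrinsic to the problem. For $b>0$, let $\mathcal N_n(b)$ be the set of naive Bayes laws satisfying A1, A2, $P(T=1)=1/2$ and $E[X_l\mid T]=(2T-1)\mu_l$, with
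$$\sum_l\mu_l^2\le b^2,\qquad \max_l|\mu_l|\le n^{-1/4},\qquad \max_{k,\mathbf x}\big|P(Y_{(k)}=1\mid\mathbf x)-\tfrac12\big|\le n^{-1/4}.$$

**Proposition 4.** *Let $L/n\to\kappa\in(0,\infty)$, and let $\ell(z)$ be a bounded, continuous, nondecreasing function of $|z|$. With $Z\sim N(0,1)$ and the infimum taken over all estimators,*
$$\lim_n\inf_{\tilde\Delta}\sup_{\mathcal N_n(b)}E\,\ell\{\sqrt n(\tilde\Delta-\Delta)\}=\lim_n\sup_{\mathcal N_n(b)}E\,\ell\{\sqrt n(\hat\Delta-\Delta)\}=E\,\ell(\sqrt v\,Z),$$
*where*
$$v=\frac{3+e^{4b^2+4\kappa}}4 .$$

The largest value of Hahn's bound on this class tends to $(3+e^{4b^2})/4$. For $L=n/2$ and small $b$, that bound is close to 1, whereas the best achievable variance is close to 2.6.

## 5 Conclusions

1. Weighting by a BN propensity score gives √n-inference with $O(n)$ covariates and no outcome model.
2. The variance contains an additional term that is exponential in the size of the active tables, and (4) accounts for it.
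3. The range is sharp, and on the class of Proposition 4 the Hájek estimator has the optimal constant. Optimality of the constant is not claimed for other classes.
4. The graph has been taken as given. The results extend to a learned graph that equals, with probability tending to one, a nonrandom graph satisfying B1–B3. Inference after inconsistent selection is not covered.

## Appendix

The proofs reveal the data one variable at a time. Decompositions of this kind are standard for particle filters, where [12] treats a horizon proportional to the number of particles. Resetting an estimator when counts are atypical is a device from off-policy evaluation [13]. Count-based product weights are studied in that field in [14], [15].

**Conventions.** Constants $C$ do not depend on $n$ or $l$, remainders are uniform in $l$, and $n$ is large. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Each row has at most $1/\varepsilon$ cells. By B2 there are at most $Kn$ active rows, and $\sum_lm_l^{-2}\le K/m$. In table $l$, $|\Omega|/n\le C/m_l$.

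Let $\mathcal F_l=\sigma(H_{il}:i\le n)$ and $\omega=(\log n/m)^{1/4}\to0$. For $l\in\mathcal A$ define
$$\mathcal E_l=\{|N_s/(n\pi_s)-1|\le\omega\text{ for all rows of table }l\}\in\mathcal F_{l-1}.$$
By Chernoff's bound, $P(\mathcal E_l^c\mid O_1,O_2)$ is negligible.

On $\mathcal E_l$ put $e_c=\hat\lambda_c/\lambda_c-1$ and, if $N_c>0$, put $r_c=(1+e_{\bar c})/(1+e_c)$. In all other cases put $r_c=1$. Let $r_{il}=r_{c_{il}}$, with $r_{il}=1$ and $\gamma_l=0$ for inactive $l$. Define
$$R_{il}=\prod_{j\le l}r_{ij},\qquad R_i=R_{i,L+2},\qquad\Gamma_l=\sum_{j\le l}\gamma_j.$$
With probability tending to one, $\hat W_i=W_iR_i$ for all $i$. We replace $\hat W_i$ by $W_iR_i$ throughout.

**Lemma 1.** *Let $a,a'$ be fixed nonnegative integers.*

*(a) On $\mathcal E_l$, conditionally on $\mathcal F_{l-1},O_1,O_2$,*
$$E[r_{1l}^ar_{2l}^{a'}]=1+\tbinom a2\gamma_l(O_1)+\tbinom{a'}2\gamma_l(O_2)+z_l+o(1/m_l).$$
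*Here $z_l$ is a linear combination, with coefficients depending only on $a,a'$, of the four numbers $\Omega(c,c')/n$ with $c\in\{c_{1l},\bar c_{1l}\}$ and $c'\in\{c_{2l},\bar c_{2l}\}$. Under the same conditioning, $E(r_{1l}-1)^2=\gamma_l(O_1)+o(1/m_l)$ and $E(r_c-1)^8\le Cm_l^{-4}$.*

*(b) $E[R_{1l}^aR_{2l'}^{a'}\mid O_1,O_2]\le C$, and*
$$\max_{l,l'}\Big|E[R_{1l}^aR_{2l'}^{a'}\mid O_1,O_2]-e^{\binom a2\Gamma_l(O_1)+\binom{a'}2\Gamma_{l'}(O_2)}\Big|\stackrel p\to0.$$

*(c) If $\phi_l$ are functions of $O$ and $\Phi=\sum_l|\phi_l|$ is uniformly integrable in $n$, then*
$$\frac1n\sum_{i,l}R_{il}^a\phi_l(O_i)-\sum_lE\big[e^{\binom a2\Gamma_l}\phi_l\big]\to0\quad\text{in }L^1.$$

*Proof.* (a) We have $e_c=(\pi_s/N_s)\sum_i\Omega(c,c_{il})$. The summands with $i\ge3$ are conditionally independent and centered. Therefore
$$Ee_c=\frac{\Omega(c,c_{1l})+\Omega(c,c_{2l})}n+o(1/m_l),\qquad Ee_ce_{c'}=\frac{\Omega(c,c')}n+o(1/m_l),$$
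and $E|e_c|^q\le C_qm_l^{-q/2}$. The event $|e_c|>1/2$ has negligible probability, and $r_c\le n/\varepsilon$ always. We may thus use Taylor expansions.

With $\upsilon_i=e_{\bar c_{il}}-e_{c_{il}}$, we have $r_{il}-1=\upsilon_i/(1+e_{c_{il}})$. This identity, and its analogue for a general cell, gives the last two assertions. Up to a remainder of mean $O(m_l^{-3/2})$, it also gives
$$r_{1l}^ar_{2l}^{a'}=1+a\upsilon_1(1-e_{c_{1l}})+a'\upsilon_2(1-e_{c_{2l}})+\tbinom a2\upsilon_1^2+\tbinom{a'}2\upsilon_2^2+aa'\upsilon_1\upsilon_2 .$$
The term $\{\Omega(\bar c_{1l},c_{1l})-\Omega(c_{1l},c_{1l})\}/n$ occurs in both $E\upsilon_1$ and $E\upsilon_1e_{c_{1l}}$, and cancels. The same happens for subject 2. The remaining terms have the stated form.

(b) Let $M_j$ be the product of the factors of $R_{1l}^aR_{2l'}^{a'}$ with index at most $j$. For active $j$, part (a) gives
$$E[M_j\mid\mathcal F_{j-1},O_1,O_2]=M_{j-1}\{1+I_{\mathcal E_j}(y_j+o(1/m_j))\},$$
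where $y_j$ depends only on $O_1,O_2$ and $|y_j|\le C/m_j$. Iterating and using B2 proves the bound.

The same bound with doubled exponents, together with Cauchy–Schwarz, shows that $E[M_{j-1}I_{\mathcal E_j^c}\mid O_1,O_2]$ is negligible. Iterating again,
$$E[R_{1l}^aR_{2l'}^{a'}\mid O_1,O_2]=\prod_j(1+y_j)+o(1)=\exp\Big(\sum_jy_j\Big)+o(1).$$

It remains to control the partial sums of the four sequences that make up $z_j$. Given $O_1$, the variables $\Omega(c,c_{2j})/n$, with $c=c_{1j}$ or $c=\bar c_{1j}$, are martingale differences bounded by $C/m_j$. By Doob's inequality their largest partial sum is $O_p(m^{-1/2})$. By (1), Cauchy–Schwarz and $EW^2\le C$, it still tends to zero in probability when $\bar c_{2j}$ replaces $c_{2j}$.

(c) By (b), discarding the event $\{\Phi>M\}$ costs at most $CE[\Phi I_{(\Phi>M)}]$ in $L^1$. So assume $\Phi$ is bounded, and let
$$U_i=\sum_l\{R_{il}^a-e^{\binom a2\Gamma_l(O_i)}\}\phi_l(O_i).$$
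By (b), $EU_1^2\le C$ and $EU_1U_2\to0$. Hence $n^{-1}\sum_iU_i\to0$ in $L^2$. What remains is a centered average of bounded i.i.d. variables. ∎

In the next two lemmas $F$ is an arbitrary function of $O$. Put $G_l=E[F\mid H_l]$, $D_l=G_l-G_{l-1}$ and $\chi_s^2=\operatorname{Var}(\rho_l\mid s)$. Lemma 2 is an instance of the martingale Carleson embedding.

**Lemma 2.** *The numbers $\tau_l=E[\chi_{s_l}^2G_{l-1}^2]+ED_l^2$ satisfy $\sum_{l\in\mathcal A}\tau_l\le CEF^2$.*

*Proof.* Let $P$ be the conditional probability of the configuration $(T,\mathbf X)$ given $H_l$. Let $\bar P$ be that of the switched configuration given $\bar H_l$. Then $W/W_l=\bar P/P$. So $E[W_l/W\mid H_l]=\sum P^2/\bar P$ is the value of $E[(W/W_l)^2\mid H_l]$ at $\bar H_l$, which is at most $\sqrt K$.

Since $\rho_j\in[\varepsilon,1/\varepsilon]$ has conditional mean one, $\chi_{s_j}^2\le CE[-\log\rho_j\mid H_{j-1}]$. By Jensen's inequality,
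$$E\Big[\sum_{j>l}\chi_{s_j}^2\,\Big|\,H_l\Big]\le C\log E[W_l/W\mid H_l]\le C.$$
Let $G^*_j=\max_{k\le j}G_k^2$ and $G^*_{-1}=0$. Summation by parts and Doob's inequality give
$$\sum_lE[\chi_{s_l}^2G_{l-1}^2]\le\sum_{j\ge0}E\Big[(G_j^*-G_{j-1}^*)\sum_{l>j}\chi_{s_l}^2\Big]\le CEF^2 .$$
Finally, $\sum_lED_l^2\le EF^2$. ∎

**Lemma 3.** *For every $l$, $\;E\big(n^{-1}\sum_iR_{il}G_{il}-EF\big)^2\le CEF^2/n$.*

*Proof.* Fix an active $l$. For $i\in s$ and $c=(s,v)$, put
$$b_i=R_{i,l-1}G_{i,l-1},\qquad d_{ic}=R_{i,l-1}D_l(H_{i,l-1},v).$$
Let $b_s,d_c$ be their averages over $i\in s$, and let
$$\tilde\alpha_s=N_sb_s/n,\qquad\tilde\beta_c=N_sd_c/n,\qquad\tilde w_c=\lambda_c(\tilde\alpha_s+\tilde\beta_c).$$
All these quantities are $\mathcal F_{l-1}$-measurable.

On $\mathcal E_l$, if $N_c>0$, we have the exact identity $N_c(r_c-1)=N_s\lambda_c(e_{\bar c}-e_c)$. It yields
$$\sum_i(R_{il}G_{il}-R_{i,l-1}G_{i,l-1})=\sum_iR_{i,l-1}D_{il}+I_{\mathcal E_l}(\Lambda_l+Q_l+Q_l'-B_l),\tag{5}$$
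where, summing over the cells of table $l$,
$$\Lambda_l=n\sum_c\tilde w_c(e_{\bar c}-e_c),\qquad B_l=n\sum_{c:N_c=0}\tilde w_c(e_{\bar c}-e_c),$$
$$Q_l=\sum_c(r_c-1)\sum_{i\in c}(b_i-b_s),\qquad Q'_l=\sum_c(r_c-1)\sum_{i\in c}(d_{ic}-d_c).$$
For inactive $l$, only the first term of (5) is present.

The first term and $\Lambda_l$ are centered given $\mathcal F_{l-1}$. So are $Q_l$ and $Q'_l$, because, given also the cell counts, subjects are allocated to cells by independent uniform permutations within rows. We bound the terms in turn.

*The first term and $B_l$.* By Lemma 1(b), the first term has second moment at most $CnED_l^2$. On $\mathcal E_l$, $P(N_c=0\mid\mathcal F_{l-1})\le(1-\varepsilon)^{m/2}$. Hence $\sum_l\|I_{\mathcal E_l}B_l\|_2$ is a negligible multiple of $\|F\|_2$.

*The terms $Q_l,Q_l'$.* We have $\sum_{i\in c}(b_i-b_s)=\sum_{i\in s}(b_i-b_s)(I_{(i\in c)}-\lambda_c)$. By Hoeffding's inequality, its conditional $L^8$ norm is at most $C(\sum_{i\in s}b_i^2)^{1/2}$. That of $r_c-1$ is at most $Cm_l^{-1/2}$. The contributions of distinct pairs $\{s,\bar s\}$ are conditionally independent and centered. The same argument applies to $Q'_l$. So, on $\mathcal E_l$,
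$$E[Q_l^4\mid\mathcal F_{l-1}]\le C\Big(\frac1{m_l}\sum_ib_i^2\Big)^2,\qquad E[Q_l'^2\mid\mathcal F_{l-1}]\le\frac C{m_l}\sum_c\sum_{i\in s}d_{ic}^2.\tag{6}$$
Using Lemma 1(b) and $\lambda_c\ge\varepsilon$, we get $EI_{\mathcal E_l}Q_l^2\le CnEF^2/m_l$ and $EI_{\mathcal E_l}Q_l'^2\le CnED_l^2/m_l$.

*The term $\Lambda_l$.* For a vector $t$, define the function $\psi_l[t]=\sum_c(t_{\bar c}-t_c)\Omega(c,c_l)$. This is $(t_{\bar c_l}-t_{c_l})/\pi_{c_l}$, centered within rows. Then
$$\Lambda_l=\sum_i\frac{n\pi_{s_{il}}}{N_{s_{il}}}\,\psi_l[\tilde w](O_i).\tag{7}$$
If $t_c=\lambda_c(\alpha_s+\beta_c)$, then
$$\frac{t_{\bar c}-t_c}{\pi_c}=\frac{(\lambda_{\bar c}/\lambda_c)(\alpha_{\bar s}+\beta_{\bar c})-\alpha_s-\beta_c}{\pi_s}.$$
Centering removes the term $-\alpha_s/\pi_s$. Since $\pi_{\bar s}\le K\pi_s$ and $\chi_s^2\le\chi_{\bar s}^2/\varepsilon$,
$$\|\psi_l[t]\|_2^2\le C\sum_s\frac1{\pi_s}\Big(\chi_s^2\alpha_s^2+\sum_{c\in s}\beta_c^2\Big).\tag{8}$$
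On $\mathcal E_l$, Cauchy–Schwarz gives $\tilde\alpha_s^2\le2\pi_sn^{-1}\sum_{i\in s}b_i^2$, and likewise for $\tilde\beta_c$. Hence $EI_{\mathcal E_l}\Lambda_l^2\le Cn\tau_l$.

Now sum (5) over the indices up to $l$. Orthogonality of martingale differences, Lemma 2 and B2 give the result. ∎

The next lemma adapts the usual characteristic function proof of the martingale central limit theorem to increments that need not be small.

**Lemma 4.** *Let $A_l=\sum_i\xi_{il}$ and $q_l$ be $\mathcal F_l$-measurable. Given $\mathcal F_{l-1}$, let the $\xi_{il}$ be independent and centered, and let $q_l$ be centered. Suppose*
$$\sum_lE(A_l^2+q_l^2)\le C,\qquad\sum_{i,l}E\xi_{il}^4+\sum_lEq_l^4\to0,\qquad\sum_lE[(A_l+q_l)^2\mid\mathcal F_{l-1}]\stackrel p\to\sigma^2.$$
*Then $\sum_l(A_l+q_l)\stackrel d\to N(0,\sigma^2)$.*

*Proof.* Write $E_l$ for expectation given $\mathcal F_{l-1}$, and fix $t$. Put $a_l^2=E_lA_l^2$, $v_l=E_l(A_l+q_l)^2$, and
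$$\epsilon_l=|E_le^{\mathrm it(A_l+q_l)}-e^{-t^2v_l/2}|,\qquad u_l=\sum_iE_l|\xi_{il}|^3+E_l|q_l|^3.$$
By Cauchy–Schwarz, $E\sum_lu_l\to0$.

Taylor's formula and Rosenthal's inequality give $\epsilon_l\le C(a_l^3+u_l)$. Dropping $q_l$ and factorizing over $i$ gives instead $\epsilon_l\le C\{u_l+(E_lq_l^2)^{1/2}\}$. Use the first bound when $a_l\le\eta$ and the second otherwise. By the Hölder and Markov inequalities,
$$E\sum_l\epsilon_l\le C\eta+o(1)+C\eta^{-3/2}\Big(\sum_lEq_l^4\Big)^{1/4}.$$
As $\eta>0$ is arbitrary, $E\sum_l\epsilon_l\to0$.

Multiply the $l$th increment by the predictable indicator of $\sum_{j\le l}v_j\le\sigma^2+1$. With probability tending to one this changes nothing. Telescoping then gives
$$\Big|E\exp\Big\{\mathrm it\sum_l(A_l+q_l)+\tfrac{t^2}2\sum_lv_l\Big\}-1\Big|\le CE\sum_l\epsilon_l\to0.$$
Bounded convergence completes the proof. ∎

**Proof of Proposition 1.**

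*Step 1: truncation.* We have $S_n(f)=n^{-1}\sum_i(f_i+R_iF_i)$. By Lemma 3, $\|\sqrt n\{S_n(f)-Eh\}\|_2\le C\|h\|_2$. Also, $\sigma_n(f)$ is a seminorm in $f$, bounded by $C\|h\|_2$. By B3, $\|hI_{(W>M)}\|_2\le C/M$. We may therefore replace $f$ by $fI_{(W\le M)}$ and let $M\to\infty$ at the end. From now on $f$ and $F$ are both bounded.

*Step 2: martingale approximation.* For active $l$ let $\psi_l=\psi_l[w]$, and otherwise let $\psi_l=0$. By (1), $\psi_l=\Pi_l(E[h\mid\mathbf X]-h)$ for active $l$. Hence the $\psi_l$ are bounded and $\sum_lE\psi_l^2\le C$.

Let $D_l^f=E[f\mid H_l]-E[f\mid H_{l-1}]$ and $y_l=D_l^f+\psi_l$. Define
$$\xi_{il}=\frac{R_{i,l-1}D_{il}+y_l(O_i)}{\sqrt n},\qquad A_l=\sum_i\xi_{il},\qquad q_l=\frac{I_{\mathcal E_l}Q_l}{\sqrt n},$$
with $q_l=0$ for inactive $l$.

We have $w_c=\lambda_c(\alpha_s+\beta_c)$, where $\alpha_s=E[G_{l-1}I_s]$ and $\beta_c=E[D_l(H_{l-1},v)I_s]$. Applying Lemma 3 at index $l-1$ to these two integrands gives
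$$E(\tilde\alpha_s-\alpha_s)^2\le\frac CnE[G_{l-1}^2I_s],\qquad E(\tilde\beta_c-\beta_c)^2\le\frac CnE[D_l^2I_s].\tag{9}$$
By (8), $E\|\psi_l[\tilde w-w]\|_2^2\le C\tau_l/m$. By (7), the martingale differences $I_{\mathcal E_l}\Lambda_l-\sum_i\psi_l(O_i)$ therefore have total variance at most $Cn(1/m+\omega^2)$, plus a negligible term. The terms $I_{\mathcal E_l}Q_l'$ have total variance at most $Cn/m$. Summing (5),
$$\sqrt n\{S_n(f)-Eh\}=\sum_l(A_l+q_l)+o_p(1).$$

By Lemma 1(b) and (6), the total second moment is bounded, $\sum E\xi_{il}^4\le C/n$ and $\sum Eq_l^4\le C/m$. To apply Lemma 4, it remains to find the conditional variance.

*Step 3: the terms $A_l$.* Let $\phi_l^{(a)}=E[D_l^ay_l^{2-a}\mid H_{l-1}]$ and $\Phi^{(a)}=\sum_l|\phi_l^{(a)}|$. Then
$$\sum_lE[A_l^2\mid\mathcal F_{l-1}]=\frac1n\sum_{i,l}\big\{R_{i,l-1}^2\phi_l^{(2)}+2R_{i,l-1}\phi_l^{(1)}+\phi_l^{(0)}\big\}(O_i).$$
Since $E[\sum_{j\ge l}\phi_j^{(2)}\mid H_{l-1}]\le\|F\|_\infty^2$, expanding the square shows that $\Phi^{(2)}$ is bounded in $L^2$. Since $\Phi^{(0)}$ is bounded in $L^1$, the variable $\Phi^{(1)}\le(\Phi^{(0)}\Phi^{(2)})^{1/2}$ is bounded in $L^{4/3}$. So Lemma 1(c) applies to the first two terms.

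For the third term, $\sum_lE[(D_l^f)^2\mid H_{l-1}]$ is bounded in $L^2$ by the same argument. Also $E[\psi_l^2\mid H_{l-1}]\le E\psi_l^2/\pi_{s_l}\le(n/m)E\psi_l^2$. Thus $E(\Phi^{(0)})^2\le Cn/m=o(n)$, and Chebyshev's inequality applies. Altogether,
$$\sum_lE[A_l^2\mid\mathcal F_{l-1}]=\operatorname{Var}\Big(h+\sum_l\psi_l\Big)+\sum_lE[(e^{\Gamma_{l-1}}-1)D_l^2]+o_p(1).\tag{10}$$

*Step 4: the terms $q_l$.* Work on $\mathcal E_l$, and let $r_s$ be the average of $r_{il}$ over $i\in s$. Given $\mathcal F_{l-1}$ and the cell counts, the variance formula for linear permutation statistics [16] shows that $Q_l$ has variance
$$\sum_s\Big\{\sum_{i\in s}(b_i-b_s)^2\Big\}\frac{\sum_{i\in s}(r_{il}-1)^2-N_s(r_s-1)^2}{N_s-1}.$$
If no cell is empty, then $r_s-1=\sum_{c\in s}(\lambda_c-\lambda_{\bar c})e_{\bar c}$. Let $\gamma_s=E[\gamma_l\mid s]$. By Lemma 1(a), the last fraction has mean $\gamma_s+O(\chi_s^2/m_l)+o(1/m_l)$ given $\mathcal F_{l-1}$. Lemma 2 and B2 dispose of the two remainders, so that
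$$\sum_lE[q_l^2\mid\mathcal F_{l-1}]=\sum_{l\in\mathcal A}\Big\{\frac1n\sum_i\gamma_{s_{il}}b_i^2-\sum_s\gamma_s\frac{n\tilde\alpha_s^2}{N_s}\Big\}+o_p(1).$$

Lemma 1(c) applies to the first part. In the second, $N_s/n=\pi_s\{1+O(\omega)\}$. Within each table, $\sum_s\alpha_s^2/\pi_s\le C$, and (9) gives $\sum_sE(\tilde\alpha_s-\alpha_s)^2/\pi_s\le C/m$. Therefore
$$\sum_lE[q_l^2\mid\mathcal F_{l-1}]=\sum_{l\in\mathcal A}E\big[\gamma_l\{e^{\Gamma_{l-1}}G_{l-1}^2-E(F\mid s_l)^2\}\big]+o_p(1).\tag{11}$$

*Step 5: the cross terms.* Fix a subject $j$. By Lemma 1(a), $E[r_{il}-1\mid\mathcal F_{l-1},V_{jl}]=O(1/m_l)$ for all $i$. By symmetry, this quantity is the same for all $i\ne j$ in a given row. The numbers $b_i-b_s$ sum to zero in each row, so
$$|E[Q_l\mid\mathcal F_{l-1},V_{jl}]|\le C|b_j-b_{s_{jl}}|/m_l.$$
Multiply by $|\xi_{jl}|/\sqrt n$, sum over $j$ and $l$, and use Cauchy–Schwarz. This gives
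$$\sum_lE\big|E[A_lq_l\mid\mathcal F_{l-1}]\big|\le C\sum_l\|A_l\|_2/m_l\le Cm^{-1/2}.$$

*Step 6: identification of the variance.* For each $l$,
$$E[(e^{\Gamma_l}-1)G_l^2]-E[(e^{\Gamma_{l-1}}-1)G_{l-1}^2]=E[(e^{\Gamma_{l-1}}-1)D_l^2]+E[e^{\Gamma_{l-1}}(e^{\gamma_l}-1)G_l^2].$$
The left sides add up to $E[F^2(e^\Gamma-1)]$. The last term vanishes for inactive $l$. For active $l$ it equals $E[e^{\Gamma_{l-1}}\gamma_lG_{l-1}^2]+O(m_l^{-2}+\|D_l\|_2/m_l)$.

By the factorization, $E(F\mid c_l)-E(F\mid s_l)=E(D_l\mid c_l)$. So replacing $s_l$ by $c_l$ in (11) costs $O(\|D_l\|_2/m_l)$ per table. All these errors add up to $O(m^{-1/2})$.

Hence (10) and (11) add up to $\sigma_n^2(f)+o_p(1)$. Lemma 4, applied along subsequences on which $\sigma_n^2(f)$ converges, proves statement 1.

By A2, $E[I_{(T=k)}Y/p_k(\mathbf X)]=\theta_k$, which gives statement 2. Statement 3 follows from
$$\hat\theta_k^H-\theta_k=S_n(I_{(T=k)}(Y-\theta_k))/S_n(I_{(T=k)}),$$
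because the denominator tends to 1 in probability. ∎

**Proof of Proposition 2.** By B3, $F^2$ is bounded in $L^2$. By Lemma 1(c), the first term of (4) equals $\operatorname{Var}h+E[F^2(e^\Gamma-1)]+o_p(1)$.

By Chernoff's bound, $\max_c|\hat\pi_c/\pi_c-1|\stackrel p\to0$. Hence $\hat\gamma_c-\gamma_c=o_p(1/m_l)$ uniformly. Within each table, $\sum_cw_c^2/\pi_c\le EF^2$, and Lemma 3 gives $\sum_cE(\hat w_c-w_c)^2/\pi_c\le C/m$. With B2, this proves consistency of the last term of (4).

For the inner products, consider one half of the sample. It satisfies B1–B3 with a larger $K$, and we again call its size $n$. Let $t$ be either $(u_c+w_c)_c$ or $(u_c+w_{\bar c})_c$, with estimate $\hat t$. Put $\nu_s=E[(1+W^2)(I_s+I_{\bar s})]$, whose sum over a table is at most $C$. By Lemma 3 and Cauchy–Schwarz,
$$E(\hat t_c-t_c)^2\le C\nu_s/n,\qquad t_s^2\le C\pi_s\nu_s.\tag{12}$$

Let $g_c=(I_c-\lambda_cI_s)/\sqrt{\pi_c}$, and let $\hat g_c$ be its sample mean. Within a table, the $g_c$ are orthonormal functions centered within rows, and different tables are orthogonal. Hence $\|\sum_cz_cg_c\|_2\le|z|$ for every vector $z$. Bernstein's inequality gives $\max_c\hat g_c^2=O_p(\log n/n)$.

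The estimate of $x(t)_c$ equals
$$(\pi_c/\hat\pi_c)^{1/2}\{x(t)_c+x(\hat t-t)_c-\hat g_c\hat t_s/\hat\pi_s\}.$$
Put $\zeta_c=x(\hat t-t)_c-\hat g_ct_s/\pi_s$. By (12),
$$E|\zeta|^2\le C\sum_s\frac{\nu_s}{n\pi_s}\le C,\qquad\sum_c\frac{\hat g_c^2(\hat t_s-t_s)^2}{\pi_s^2}=O_p\Big(\log n\sum_lm_l^{-2}\Big)=o_p(1).$$
The first bound holds for each of the two parts of $\zeta$, and $|x(t)|\le C$. So the estimated vector is $x(t)+\zeta+o_p(1)$ in Euclidean norm.

We claim that $\sup_{|z|\le1}E|\langle z,\zeta\rangle|\to0$. Take any sequence $z$ with $|z|\le1$, and let $g=\sum_cz_cg_c$. The second part of $\langle z,\zeta\rangle$ is centered, with variance at most $n^{-1}\max_s(t_s/\pi_s)^2\le C/m$. The first part is
$$\frac1n\sum_i\{(fg)(O_i)+R_i(F\tilde g)(O_i)\}-E[fg+F\tilde g],$$
where $\tilde g$ is either $g$ or $\bar g=g(\bar O)$. By Hölder's inequality and (1),
$$\|Wg\|_{4/3}\le\|W\|_4\|g\|_2,\qquad E|W\bar g|^{4/3}\le(Eg^2)^{2/3}(EW^2)^{1/3}.$$
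So Lemma 1(c) applies, which proves the claim.

The two halves are independent. Conditioning on the second gives $E|\langle\zeta^{(1)},\zeta^{(2)}\rangle|\le o(1)E|\zeta^{(2)}|\to0$. The terms $\langle x(t),\zeta^{(j)}\rangle$ also vanish. Each inner product in (4) is therefore $|x(t)|^2+o_p(1)$, and (3) gives consistency.

Both $\hat\sigma_n^2(\cdot)$ and $\sigma_n^2(\cdot)$ are quadratic forms on the four-dimensional space of functions of $(T,Y)$. By polarization their matrices differ by $o_p(1)$, and the second is bounded. Thus $\hat\theta^H$ may be substituted for $\theta$. For the contrast $\Delta$, (2) gives $\sigma_n^2\ge E\operatorname{Var}(h\mid T,\mathbf X)\ge E\operatorname{Var}(Y\mid T,\mathbf X)$. Slutsky's theorem completes the proof. ∎

**Proof of Proposition 3.** We use the second moment method for mixtures; cfr. [17]. Fix $A>0$ and let $k=\lceil\sqrt n/A\rceil$. Form a set $U$ by drawing one index uniformly from each of $k$ disjoint blocks of $\lfloor L/k\rfloor$ covariates.

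Let $T$ and $Y_{(0)}$ be fair coins. Given $T$, let the covariates be independent, with mean $1/(2k)$ if $T=0$ and $l\in U$, and mean zero otherwise. Let
$$E[2Y_{(1)}-1\mid\mathbf X]=(2k)^{-1/2}g_U,\qquad g_U=\sin\Big(k^{-1/2}\sum_{l\in U}X_l\Big).$$
The odds $p_0/p_1=\prod_{l\in U}\{1+X_l/(2k)\}$ lie in $[1/2,2]$. Moreover
$$\Delta=\frac1{4\sqrt{2k}}\operatorname{Im}\Big(\cos k^{-1/2}+\frac{\mathrm i}{2k}\sin k^{-1/2}\Big)^k\sim\frac1{8\sqrt{2e}\,k}.$$
This eventually exceeds $M/\sqrt n$ if $A$ is large enough.

For two independent draws $U,U'$, the overlap $J=|U\cap U'|$ is Binomial$(k,1/\lfloor L/k\rfloor)$. Under $P_0$,
$$E[g_Ug_{U'}]=\tfrac12\cos^{2(k-J)}(k^{-1/2})\{1-\cos^J(2k^{-1/2})\}\le J/k.$$
The inner product of the two one-observation likelihood ratios is thus at most
$$\tfrac12\Big(1+\frac1{4k^2}\Big)^J+\tfrac12\Big(1+\frac J{2k^2}\Big)\le1+\frac J{2k^2}.$$
The $\chi^2$ divergence of the mixture from $P_0^n$ is therefore at most
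$$Ee^{A^2J/2}-1\le\exp\Big\{\frac{k\,(e^{A^2/2}-1)}{\lfloor L/k\rfloor}\Big\}-1.$$
This tends to zero because $k^2/L\to0$. ∎

**Proof of Proposition 4.** Write $\xi=(2T-1)\mathbf X$. Its coordinates are independent signs with means $\mu_l$, and it is independent of $T$.

*Upper bound.* The factor of $W$ due to $T$ is 1, and that due to $X_l$ is $\rho_l=(1-\mu_l\xi_l)/(1+\mu_l\xi_l)$. We have $E\rho_l^2=1+4\mu_l^2/(1-\mu_l^2)$ and $E\rho_l^4\le1+C\mu_l^2$. So B1–B3 hold uniformly on $\mathcal N_n(b)$, and $EW^2\le e^{4b^2}+o(1)$. Also $n\gamma_l\to4$ uniformly, so that $\Gamma\to4\kappa$.

The function $(2T-1)(Y-\theta_T)$ is uniformly within $2n^{-1/4}$ of $f_0=(2T-1)(Y-E[Y\mid T,\mathbf X])$. Since $E[f_0\mid T,\mathbf X]=0$, formula (2) gives
$$\sigma_n^2(f_0)=E[f_0^2(1+2W+e^\Gamma W^2)]=\tfrac14(3+e^{4\kappa}EW^2)+o(1)\le v+o(1).$$
Apply Proposition 1 along a sequence of nearly worst laws. The limit superior of the maximal risk of $\hat\Delta$ is then at most $E\ell(\sqrt vZ)$.

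*Lower bound: the prior.* Fix $0<\beta<b$. Draw the $(1+\mu_l)/2$ independently from Beta$(\alpha,\alpha)$, with $2\alpha+1=L/\beta^2$. Then $E\mu_l^2=\beta^2/L$ and $E\mu_l^{2j}=O(L^{-j})$. Hence $\sum_l\mu_l^2\stackrel p\to\beta^2$, and the constraints on $\mu$ hold with probability tending to one.

Let $Z(\mu,\xi)=\beta^{-1}\sum_l\mu_l(\xi_l-\mu_l)$ and $\epsilon=(2T-1)(2Y-1)$. For a bounded continuous $g\not\equiv0$ and a real $t$, specify the outcome law by
$$E[\epsilon\mid T,\mathbf X]=t\,g(Z(\mu,\xi))/\sqrt n .$$
Given $\mu$, Lyapunov's theorem shows that $Z(\mu,\xi)$ and $Z(\mu,-\xi)$ have limits $N(0,1)$ and $N(-2\beta,1)$, in prior probability. Therefore
$$\sqrt n\Delta=\tfrac t2E[g(Z(\mu,\xi))+g(Z(\mu,-\xi))\mid\mu]\stackrel p\to t\eta,\qquad\eta=\tfrac12E[g(Z)+g(Z-2\beta)].$$
Let $\mathbb P_t$ be the law of the sample with $\mu$ integrated out.

*Lower bound: the information.* We use a second draw from the posterior, as is customary in high-dimensional Bayesian analysis; cfr. [18]. Given $\xi_1,\dots,\xi_n$, let $\mu'$ be a conditionally independent copy of $\mu$. The vector
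$$\big(Z(\mu,\xi_1),\,Z(\mu',\xi_1),\,Z(\mu,\xi_2),\,Z(\mu',\xi_2)\big)$$
is a sum of $L$ i.i.d. centered vectors with fourth moments $O(L^{-2})$. Its variances tend to 1, and two components with the same first argument are uncorrelated.

The posterior mean of $\mu_l$ is $M_l=\sum_i\xi_{il}/(n+2\alpha)$, and
$$\operatorname{Cov}\{Z(\mu,\xi_i),Z(\mu',\xi_j)\}=(L/\beta^2)E[M_l^2\xi_{il}\xi_{jl}]+O(L^{-1/2}).$$
For $i=j$, since $EM_l^2=EM_l\mu_l$, the main term is $n/(n+2\alpha)$. It tends to $q=\beta^2/(\beta^2+\kappa)$. For $i\ne j$, deleting $\xi_{il},\xi_{jl}$ from the sum in $M_l$ changes the expectation by $O(n^{-3/2})$. Conditioning on $\mu_l$ shows that what remains is $O(n^{-2})$. So this covariance tends to zero.

The vector thus converges to two independent standard Normal pairs $(Z,Z')$, each with correlation $q$. Put $g_i=g(Z(\mu,\xi_i))$, $g_i'=g(Z(\mu',\xi_i))$ and $\tilde g_i=E[g_i\mid\xi_1,\dots,\xi_n]$. Computing two moments gives
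$$n^{-1}\sum_ig_ig_i'\to\mathcal I:=E[g(Z)g(Z')]\quad\text{in }L^2.$$
The averages of $g_i\tilde g_i$ and of $\tilde g_i^2$ are conditional expectations of this average, so they have the same limit.

Under $\mathbb P_0$, the $\epsilon_i$ are fair signs independent of $\mu$, the treatments and the covariates. The likelihood ratio is
$$\mathcal L_t=\frac{d\mathbb P_t}{d\mathbb P_0}=E\Big[\prod_i(1+t\epsilon_ig_i/\sqrt n)\,\Big|\,\text{data}\Big].$$
With $\tilde{\mathcal L}_t=\prod_i(1+t\epsilon_i\tilde g_i/\sqrt n)$, we obtain
$$E(\mathcal L_t-\tilde{\mathcal L}_t)^2=E\prod_i\Big(1+\frac{t^2g_ig_i'}n\Big)-2E\prod_i\Big(1+\frac{t^2g_i\tilde g_i}n\Big)+E\prod_i\Big(1+\frac{t^2\tilde g_i^2}n\Big)\to0,$$
because each expectation tends to $e^{t^2\mathcal I}$. Hence
$$\log\mathcal L_t=tU_n-t^2\mathcal I/2+o_p(1),\qquad U_n=n^{-1/2}\sum_i\epsilon_i\tilde g_i\stackrel d\to N(0,\mathcal I).$$

*Lower bound: conclusion.* Under this expansion with $\mathcal I>0$, the Hájek–Le Cam minimax theorem [19, Theorem 3.11.5] states that any statistics $\Theta_n$ satisfy
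$$\sup_{\mathcal T\text{ finite}}\ \liminf_n\ \max_{t\in\mathcal T}\ E_{\mathbb P_t}\ell(\Theta_n-t\eta)\ge E\ell(\eta\,\mathcal I^{-1/2}Z).$$
Take $\Theta_n=\sqrt n\tilde\Delta$. The loss is bounded and uniformly continuous, the prior concentrates on $\mathcal N_n(b)$, and $\sqrt n\Delta\stackrel p\to t\eta$. So the right side bounds the limit inferior of the minimax risk from below.

Let $\hat g_j$ be the coefficients of $g$ in the orthonormal Hermite basis. Then
$$\mathcal I=\sum_{j\ge0}q^j\hat g_j^2>0,\qquad\eta=\hat g_0+\frac12\sum_{j\ge1}\frac{(-2\beta)^j}{\sqrt{j!}}\hat g_j .$$
Both are continuous on Gaussian $L^2$, in which bounded continuous functions are dense. By Cauchy–Schwarz, which is attained on each finite set of coefficients,
$$\sup_g\frac{\eta^2}{\mathcal I}=1+\frac14\sum_{j\ge1}\frac{(4\beta^2/q)^j}{j!}=\frac{3+e^{4\beta^2+4\kappa}}4 .$$
Letting $\beta\uparrow b$ matches the upper bound. ∎
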